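\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Separation Proof of the Fiber Criterion for Representation Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor $f=c\circ h$ can usually be realized by many representations $h$. The fiber criterion of Sevetlidis states that a property of $h$ is identifiable from $f$ if and only if it is constant on the fibers of $(h,c)\mapsto c\circ h$, if and only if it is a function of the predictor. This note proves the criterion in three sentences, with no auxiliary result. The required function is a set that separates the predictors realizable with the property from those realizable without it, and two sets can be separated exactly when they are disjoint. The choice of representatives, the well-definedness check, and the separately argued converse of the original proof are not needed. The ingredients are classical, and the gain over the shortest folklore arguments is one of presentation only. The same two sets show that a shared constant head makes every nonconstant property unidentifiable, and they expose a missing hypothesis in the source's example on injective heads.
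\end{abstract}

\noindent\textbf{Keywords:} representation learning, identifiability, supervised learning, factorization of maps

\section{Introduction}

A supervised model is often split into a representation $h$ and a head $c$. Its predictions reveal only the composite $c\circ h$, whereas statements about compression, invariance, or nuisance information refer to $h$. \citet[Theorem~3.3]{sevetlidis2026fiber} characterizes the statements about $h$ that the predictions settle. They are the properties $\mathcal P$ that factor through the map
\[
\Pi(h,c)=[c\circ h]_{P_X},
\]
which records the predictor up to almost-sure equality.

The original proof builds the factor one predictor at a time. It picks a pair realizing the predictor, evaluates $\mathcal P$ there, and checks that another pair would have given the same value. A second argument proves the converse.

The proof given here groups the pairs by their value of $\mathcal P$. There are only two groups, and their images under $\Pi$ are two sets of predictors, $F_0$ and $F_1$. Each condition in the theorem then reads
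\[
F_0\cap F_1=\varnothing.
\]

The note does three things. \textbf{First}, it proves the criterion in this way, for an arbitrary admissible class and with no added hypothesis. \textbf{Second}, it gives a direct proof of the source's augmentation obstruction and applies the disjointness test to constant and injective heads. \textbf{Third}, it shows that the criterion contains the factorization lemma for Boolean functions on arbitrary sets, which limits what any further simplification could achieve.

Section~\ref{sec:related} reviews the known proofs. Section~\ref{sec:theory} contains the definitions and results, with the main proof in Section~\ref{subsec:criterion}. Section~\ref{sec:discussion} compares the proofs and states the limits of the improvement, and Section~\ref{sec:conclusion} concludes.

\section{Background and Related Work}
\label{sec:related}

As its author points out, the fiber criterion specializes a general principle of identification. The underlying set-theoretic fact is that a map $p$ factors through a surjection $\pi$ exactly when $\pi(s)=\pi(s')$ implies $p(s)=p(s')$ \citep[Chapter~II, \S3]{bourbaki1968sets}. Three proofs of this fact are standard.

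The first uses representatives: the factor is defined by evaluating $p$ at a preimage, or by composing $p$ with a section of $\pi$. The proof of \citet{sevetlidis2026fiber} is of this kind. One-sided inverses also underlie the link between identifiability and Fisher-consistent estimation in \citet{maclaren2019estimated}.

The second uses graphs: the relation $\{(\pi(s),p(s))\}$ is total because $\pi$ is onto, and it is single-valued exactly when $p$ is constant on fibers. \citet[Definition~3 and Proposition~1]{basse2020general} base their theory of identification on this relation, with its coordinates reversed.

The third applies to Boolean $p$ and uses saturated sets \citep{nlab}: the set $T=p^{-1}(1)$ is a union of fibers exactly when $T=\pi^{-1}(\pi(T))$, and in that case the indicator of $\pi(T)$ is the factor.

The closest precedent for the present argument is the definition of nonparametric identification in \citet[Section~3.1]{matzkin2007nonparametric}. It requires different values of a feature to generate disjoint sets of observable distributions. \citet[Definition~6 and Theorem~2]{basse2020general} restate that definition and show that it agrees with theirs. The disjointness condition below is Matzkin's, with predictors in place of distributions, and the separating set is the one from the saturation proof. This note combines the two into a single chain of equivalences.

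\section{Theory}
\label{sec:theory}

The definitions in this section, and the statements of Theorems~\ref{thm:criterion} and~\ref{thm:augmentation}, are those of \citet{sevetlidis2026fiber}. No result of that paper or of Section~\ref{sec:related} is used in the proofs.

\subsection{Factorized predictors}

Let $\mathcal X$, $\mathcal Y$, and $\mathcal A$ be measurable spaces of inputs, labels, and actions. Let $(X,Y)$ have law $P$ on $\mathcal X\times\mathcal Y$, with input marginal $P_X$. For a measurable $f:\mathcal X\to\mathcal A$, write $[f]_{P_X}$ for its class under $P_X$-almost-sure equality. Its risk under a measurable loss $\ell:\mathcal A\times\mathcal Y\to[0,\infty]$ is $R_P(f)=\mathbb E_P[\ell(f(X),Y)]$.

An admissible class $\mathcal M$ is any collection of pairs of measurable maps $h:\mathcal X\to\mathcal H_h$ and $c:\mathcal H_h\to\mathcal A$. The measurable space $\mathcal H_h$ may vary and counts as part of $h$. The projection is
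\begin{equation}
\Pi:\mathcal M\to\Pi(\mathcal M),
\qquad
\Pi(h,c)=[c\circ h]_{P_X}.
\end{equation}
Thus two pairs share a fiber of $\Pi$ precisely when their composites agree $P_X$-almost surely.

\subsection{Representation properties and identifiability}

\begin{definition}[Representation property]
A representation property is a map $\mathcal P:\mathcal M\to\{0,1\}$ such that $\mathcal P(h,c)$ does not depend on $c$. Its value is also written $\mathcal P(h)$.
\end{definition}

\begin{definition}[Identifiability]
\label{def:identifiability}
The property $\mathcal P$ is \emph{predictor-identifiable} within $\mathcal M$ if $\mathcal P(h)=\mathcal P(\tilde h)$ for all $(h,c),(\tilde h,\tilde c)\in\mathcal M$ with $c\circ h=\tilde c\circ\tilde h$ $P_X$-almost surely. It is \emph{risk-identifiable} if the same conclusion holds whenever $R_P(c\circ h)=R_P(\tilde c\circ\tilde h)$.
\end{definition}

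\subsection{The fiber/descent criterion}
\label{subsec:criterion}

\begin{theorem}[Fiber/descent criterion]
\label{thm:criterion}
For every admissible class $\mathcal M$ and every representation property $\mathcal P$ on it, the following conditions are equivalent.
\begin{enumerate}
\item[(1)] $\mathcal P$ is predictor-identifiable within $\mathcal M$.
\item[(2)] $\mathcal P$ is constant on each fiber of $\Pi$.
\item[(3)] $\mathcal P=\overline{\mathcal P}\circ\Pi$ for some map $\overline{\mathcal P}:\Pi(\mathcal M)\to\{0,1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $F_v=\Pi(\mathcal P^{-1}(v))$ for $v=0,1$. A map $\Pi(\mathcal M)\to\{0,1\}$ is the indicator of a subset $S$, and $\mathcal P=\mathbf 1_S\circ\Pi$ says that $S$ contains $F_1$ and misses $F_0$, so
\begin{equation}
\label{eq:chain}
\text{(3)}
\iff
F_1\subseteq S\subseteq\Pi(\mathcal M)\setminus F_0\ \text{ for some }S
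\iff
F_0\cap F_1=\varnothing,
\tag{$*$}
\end{equation}
where in the last step one may take $S=F_1$. Disjointness means that no two admissible pairs with the same predictor have different values of $\mathcal P$, which is what both (1) and (2) assert.
\end{proof}

The proof also names the descended property: $\overline{\mathcal P}=\mathbf 1_{F_1}$ holds for a predictor when \emph{some} admissible realization of it has the property $\mathcal P$. When identifiability fails, $F_0\cap F_1$ is exactly the set of predictors that leave $\mathcal P$ undecided.

The source states the theorem for Boolean properties and remarks that its definitions allow any set of values $V$. The argument covers that case too. The sets $F_v$, $v\in V$, cover $\Pi(\mathcal M)$, and (1) and (2) say that they are pairwise disjoint. Condition (3) asks for a map equal to $v$ on $F_v$ for every $v$. An overlap makes this impossible, and without overlaps it is a definition by cases.

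The disjointness test is also a useful check on positive claims.

\begin{example}[Injective heads and null sets]
\label{ex:injective}
Fix a measurable $g:\mathcal X\to\mathcal X$, and let $\mathcal P(h)=1$ when $h\circ g=h$ almost surely. Example~2 of \citet{sevetlidis2026fiber} asserts that injective heads make this property identifiable. As stated, this can fail. Take
\[
\mathcal X=\mathcal H=\mathcal A=\{0,1\},
\qquad
P_X=\delta_0,
\qquad
g(x)=1-x,
\qquad
c=\mathrm{id},
\]
and admit the representations $h(x)=x$ and $\tilde h(x)=0$. The two predictors agree almost surely, while $\mathcal P(h)=0$ and $\mathcal P(\tilde h)=1$. Hence $F_0\cap F_1\neq\varnothing$.

The assertion holds if $g^{-1}(N)$ is null for every null set $N$. In that case, predictors $f$ and $\tilde f$ that agree almost surely also satisfy $f\circ g=\tilde f\circ g$ almost surely, so both or neither are invariant. An injective head makes invariance of $h$ equivalent to invariance of $c\circ h$, and therefore $F_0\cap F_1=\varnothing$.
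\end{example}

\subsection{Two obstructions}

For a measurable statistic $q$ on $\mathcal X$, the augmentation of $(h,c)$ by $q$ is the pair
\begin{equation}
h^q(x)=(h(x),q(x)),
\qquad
c^q(u,v)=c(u).
\end{equation}
The class $\mathcal M$ is \emph{closed under augmentation} if it contains $(h^q,c^q)$ for every $(h,c)\in\mathcal M$ and every $q$ in a specified family of admissible statistics. A property is \emph{augmentation-sensitive} if $\mathcal P(h^q)\neq\mathcal P(h)$ for some such $(h,c)$ and $q$. The source derives its second theorem \citep[Theorem~3.5]{sevetlidis2026fiber} through the criterion and several intermediate statements, but the definitions suffice.

\begin{theorem}[Augmentation obstruction]
\label{thm:augmentation}
In a class closed under augmentation, an augmentation-sensitive property is neither predictor-identifiable nor risk-identifiable.
\end{theorem}

\begin{proof}
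Take $(h,c)$ and $q$ with $\mathcal P(h^q)\neq\mathcal P(h)$. The admissible pairs $(h,c)$ and $(h^q,c^q)$ have the same composite at every point, hence the same risk, so they violate both parts of Definition~\ref{def:identifiability}.
\end{proof}

A second obstruction needs no added coordinate, and so applies at fixed representation dimension.

\begin{proposition}[Constant-head obstruction]
\label{prop:constant}
Suppose there is an action $a\in\mathcal A$ such that every representation occurring in $\mathcal M$ is admissible with the constant head $u\mapsto a$. Then the only predictor-identifiable representation properties are the constant ones.
\end{proposition}

\begin{proof}
Replacing a head by the constant head does not change $\mathcal P$, so every nonempty $F_v$ contains the class of the constant predictor $a$. Thus $F_0$ and $F_1$ are disjoint exactly when one of them is empty.
\end{proof}

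This covers every class that allows all linear heads, since the zero map is one of them. Its witness is a constant predictor, however. For a particular trained predictor, the relevant question is whether that predictor lies in $F_0\cap F_1$, and there augmentation remains the more informative construction.

\subsection{Reduction to maps between sets}

One might hope to shorten the proof of Theorem~\ref{thm:criterion} by using the form $c\circ h$ of the projection, or the fact that $\mathcal P$ ignores the head. The next observation shows that neither restricts the problem.

\begin{proposition}[Every Boolean factorization problem occurs]
\label{prop:universal}
Let $\pi:E\to B$ be a surjection of sets and let $p:E\to\{0,1\}$ be any map. There are an admissible class $\mathcal M$, a representation property $\mathcal P$, and bijections $E\cong\mathcal M$ and $B\cong\Pi(\mathcal M)$ that identify $\pi$ with $\Pi$ and $p$ with $\mathcal P$.
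\end{proposition}

\begin{proof}
Let $\mathcal X$ be a single point, and give $\mathcal H=E$ and $\mathcal A=B$ their discrete $\sigma$-algebras. For $e\in E$, let $h_e$ be the representation with value $e$. Set $\mathcal M=\{(h_e,\pi):e\in E\}$ and $\mathcal P(h_e)=p(e)$. A predictor class on a one-point probability space is just an element of $B$, and $\Pi(h_e,\pi)$ is the element $\pi(e)$.
\end{proof}

\section{Discussion and Limitations}
\label{sec:discussion}

Compared with the source, the proof of Theorem~\ref{thm:criterion} has three fewer steps. It selects no pair from a fiber. It needs no independence check, because the indicator of a set of predictor classes is a function whether or not $\mathcal P$ is identifiable. It needs no separate converse, because \eqref{eq:chain} consists of equivalences. The only fact used beyond the definitions is that some set lies between $A$ and $C$ exactly when $A\subseteq C$.

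The margin over the other two standard proofs is much smaller. The graph proof checks that a relation is total and single-valued, and the saturation proof checks the identity $T=\pi^{-1}(\pi(T))$. The chain \eqref{eq:chain} avoids those checks, but both proofs can also be written in a few lines, and all three rest on the same elementary observation. This note therefore does not establish that its proof is simpler in substance than the best folklore proof, and it claims no new idea in set theory. By Proposition~\ref{prop:universal}, every proof of the criterion specializes to a proof of the Boolean factorization lemma. A substantially simpler proof would have to simplify that lemma itself.

As in the source, $\overline{\mathcal P}$ is only a map of sets. Nothing is asserted about its measurability or continuity, or about estimating it from data; see \citet{maclaren2019estimated} for the gap between identifiability and stable estimation. The correction in Example~\ref{ex:injective} concerns the injective-head claim alone and affects neither of the source's two theorems.

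\section{Conclusion}
\label{sec:conclusion}

A Boolean representation property determines two sets of predictors, those realizable with it and those realizable without it. Identifiability, constancy on fibers, and descent each say that these sets are disjoint. This proves the fiber criterion in full, and it reduces every proof of non-identifiability to exhibiting one predictor in both sets.

\end{document}
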